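# The efficiency of Pareto-improving toll and subsidy schemes without negative link costs

Claude

*Autonomous unpublished manuscript*

On a network with one origin, link tolls and subsidies are known to reach the system optimum, break even and leave no traveler worse off, provided that generalized link costs may be negative. This paper asks how much efficiency is lost when they may not. We assume one origin, $k$ destinations, fixed demands, identical travelers, and separable, continuous, nondecreasing travel times. Let $\tilde C$ be the optimal total travel time and $B\le\tilde C$ the available external subsidy. We construct a Pareto-improving scheme with nonnegative link costs whose total travel time is at most $B+k(\tilde C-B)$, and we show that the factor $k$ is best possible. When travel times are polynomials of degree at most $p$ with nonnegative coefficients, $k$ can be replaced by the price of anarchy $\alpha_p$. That factor is best possible when the number of destinations is unrestricted. Finally, with three or more destinations and affine travel times, it is NP-hard to approximate the best self-financing scheme within any factor below $5/4$.

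**Keywords:** *toll and subsidy; Pareto-improving; self-financing; nonnegative link cost; price of anarchy.*

## 1. Introduction

Marginal-cost tolls induce a system-optimal (SO) flow (Beckmann et al., 1956), but they usually leave travelers worse off than the no-toll equilibrium (NTE). With fixed demands, many other toll vectors induce the same flow (Hearn and Ramana, 1998), and on a single-origin network they can be described by node potentials (Dial, 1999). This freedom has motivated a search for schemes under which nobody loses.

Lawphongpanich and Yin (2010) studied Pareto-improving nonnegative tolls, which do not always exist. Guo and Yang (2010) obtained a Pareto improvement from refunds that depend on the origin-destination (OD) pair, and Yang and Wang (2011) from OD-specific credit endowments. Li et al. (2020) used path payments for a single OD pair. These remedies require the operator to know more about a trip than its use of each link.

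Xiao and Zhang (2014) showed that with one origin, or one destination, no such knowledge is needed. There is always a link-based toll and subsidy scheme (TSS) that is system-optimal, Pareto-improving and revenue-neutral. They note that their scheme may give a link a negative generalized cost, meaning that its subsidy exceeds the value of the time spent on it. When they turn to several origins they forbid this, in their constraint (40), so that lengthening a trip cannot make it cheaper. They do not return to the single-origin case under that constraint.

Other work on negative prices has different aims. Ferguson et al. (2021) bound each subsidy by a multiple of the link's travel time and study the price of anarchy, without requiring a Pareto improvement. Cristi and Schröder (2019) measure how much negative prices add to a toll setter's profit. We know of no earlier result on how efficient a Pareto-improving TSS can be when link costs must stay nonnegative.

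This paper imposes that constraint on single-origin networks and asks three questions. Does the first-best scheme survive? If not, how close to the optimum can one always get? How much does an external subsidy help?

The first-best scheme already fails with two destinations (Section 3). The loss is nevertheless bounded, even for travel times under which the NTE is arbitrarily inefficient. With $k$ destinations and a subsidy $b\tilde C$, where $0\le b\le1$, the worst-case ratio to the optimum is exactly $b+(1-b)k$ (Section 4). For polynomial travel times of degree at most $p$ and an unrestricted number of destinations, it is exactly $b+(1-b)\alpha_p$ (Section 5). So without a subsidy, the best scheme can be essentially as inefficient as the worst unpriced network of the same degree. Section 5 also treats computational complexity.

## 2. Definitions

Let $G=(N,A)$ be a directed network without loops. Parallel links are allowed. There is one origin $o$, no link enters it, and every node can be reached from it. The set $W$ of destinations has $k$ elements, with demands $d_w>0$. Reversing all links gives the corresponding results for one destination and $k$ origins.

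A *flow* is a vector $x\ge0$ whose net inflow is $d_w$ at each $w\in W$ and zero at every other node except $o$. A link $a$ is *used* if $x_a>0$, and a flow is *acyclic* if its used links contain no directed cycle. Each travel time $t_a(x_a)$ is nonnegative, continuous and nondecreasing, and the value of time is 1. The total travel time is $C(x)=\sum_a x_at_a(x_a)$. Removing flow around a cycle does not increase $C$. We fix an acyclic SO flow $\tilde x$ and write $\tilde C=C(\tilde x)$.

A *potential* is a vector $\pi\ge0$ on the nodes with $\pi_o=0$. For every flow $x$, conservation gives

$$V(\pi):=\sum_{w\in W}d_w\pi_w=\sum_{a=(i,j)}x_a(\pi_j-\pi_i).\tag{1}$$

A flow is an *equilibrium* for link costs $\theta\ge0$ if the shortest distances $\pi$ from $o$ satisfy $\pi_j-\pi_i=\theta_a$ on every used link $a=(i,j)$.

Let $\bar x$ be an NTE, with link times $\bar t_a$ and distances $\bar\pi$. The times $\bar t_a$ are the same in every NTE, as is well known. A used cycle has zero travel time and can be removed, so we take $\bar x$ acyclic. For every link $a=(i,j)$,

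$$\bar\pi_j-\bar\pi_i\le\bar t_a,\quad\text{with equality if }\bar x_a>0.\tag{2}$$

We write $c_w=d_w\bar\pi_w$ for the total NTE cost of the trips to $w$. Thus $C(\bar x)=\sum_w c_w$.

A TSS is a vector $\rho$ of link charges of either sign, together with a flow $x$ that is an equilibrium for the generalized costs $\theta_a=t_a(x_a)+\rho_a$. It is *$B$-admissible* if:

i) no link has a negative cost, that is, $\theta\ge0$;

ii) it is Pareto-improving, that is, its distances satisfy $\pi_w\le\bar\pi_w$ for all $w\in W$;

iii) its deficit is at most $B$, that is, $\sum_a\rho_ax_a\ge-B$.

Let $C_B$ be the infimum of $C(x)$ over $B$-admissible schemes. The case $B=0$ is that of *self-financing* schemes. Charging nothing is admissible, so $\tilde C\le C_B\le C(\bar x)$.

## 3. Node potentials and the first-best scheme

We say that a potential $\pi$ *supports* a flow $x$ if $\pi_i\le\pi_j$ on every used link $(i,j)$. The next lemma adapts the potential formulation of Dial (1999) and Xiao and Zhang (2014).

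**Lemma 1.** *The distances $\pi$ of a $B$-admissible TSS support its flow $x$ and satisfy*

$$\pi_w\le\bar\pi_w\ \ (w\in W),\qquad C(x)-V(\pi)\le B.\tag{3}$$

*Conversely, an acyclic flow supported by a potential satisfying (3) is the flow of a $B$-admissible TSS.*

**Proof.** On used links, $\pi_j-\pi_i=\theta_a\ge0$. By (1), the revenue is $V(\pi)-C(x)$. This proves the first part.

For the converse, put $\theta_a=\max\{\pi_j-\pi_i,0\}$ and $\rho_a=\theta_a-t_a(x_a)$. Every path from $o$ to a node $j$ costs at least $\pi_j$, and a path of used links costs exactly $\pi_j$. So $x$ is an equilibrium, its OD costs are $\pi_w$, and its revenue is $V(\pi)-C(x)$. □

If the revenue is positive, multiplying $\pi$ by $C(x)/V(\pi)$ makes the scheme exactly revenue-neutral. This is the scaling device of Xiao and Zhang.

Those authors assume strictly increasing travel times, whereas we allow constant ones. The following lemma shows that the difference does not matter for our efficiency bounds.

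**Lemma 2.** *Replace each $t_a(y)$ by $t_a(y)+\varepsilon y$, and mark the resulting quantities with a superscript $\varepsilon$. If $B^\varepsilon\to B$ as $\varepsilon\downarrow0$, then $\tilde C^\varepsilon\to\tilde C$ and $C_B\le\liminf C^\varepsilon_{B^\varepsilon}$.*

**Proof.** Acyclic flows are bounded, so $\tilde C^\varepsilon\to\tilde C$. Every limit point of $\bar x^\varepsilon$ is an NTE, so $\bar\pi^\varepsilon\to\bar\pi$.

Take nearly optimal pairs $(x^\varepsilon,\pi^\varepsilon)$ as in Lemma 1. Remove cycles from $x^\varepsilon$, and cap $\pi^\varepsilon$ at $\max_w\bar\pi^\varepsilon_w$. The pairs remain feasible and are now bounded, so we may pass to a limit $(x,\pi)$ along a sequence attaining the lower limit. A link used by $x$ is eventually used by $x^\varepsilon$. Hence $x$ is acyclic, $\pi$ supports it, and (3) holds. □

**Example.** There are two destinations, $z$ and $w$, each with unit demand, and four links.

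*Table 1. A network with no admissible first-best scheme at $B=0$*

| Link | Ends | Travel time | NTE flow | SO flow |
|---|---|---|---|---|
| 1 | $(o,z)$ | $3x$ | 1 | 1/2 |
| 2 | $(o,z)$ | $3$ | 0 | 3/4 |
| 3 | $(o,w)$ | $2x$ | 1 | 3/4 |
| 4 | $(z,w)$ | $0$ | 0 | 1/4 |

Here $\bar\pi_z=3$, $\bar\pi_w=2$, $C(\bar x)=5$ and $\tilde C=4.125$. The scheme of Xiao and Zhang sets $\pi_z=2.475$ and $\pi_w=1.65$, which gives link 4 the generalized cost $-0.825$.

If negative costs are forbidden, any use of link 4 forces $\pi_z\le\pi_w\le2$. Then $V(\pi)\le4<\tilde C$, so no self-financing scheme uses that link.

The example shows the general difficulty. Any flow from an expensive destination to a cheap one, however small, limits what can be charged to *all* travelers bound for the expensive one.

## 4. The case of general travel times

We start from the SO flow with all potentials equal to zero, and raise the potentials to their NTE values one node at a time. Before a node is raised, its outflow must be rerouted. The main point is that the extra travel time this causes is covered by the nodes already raised.

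### 4.1 Compatible flows

Let $H\subseteq N\setminus\{o\}$ and $O=N\setminus H$. A flow $x$ is *$H$-compatible* if:

(a) $x_a=0$ on links from $H$ to $O$;

(b) $x_a\le\bar x_a$ on links within $H$;

(c) $x_a\le\max\{\bar x_a,\tilde x_a\}$ on links from $O$ to $H$;

(d) $x_a\le\tilde x_a$ on links within $O$.

Such a flow is acyclic, by (a), (b) and (d). Let $\pi^H$ equal $\bar\pi$ on $H$ and zero on $O$, and write

$$c(H)=V(\pi^H)=\sum_{w\in H\cap W}c_w .$$

**Lemma 3.** *If $x$ is $H$-compatible, then $\pi^H$ supports $x$ and $C(x)\le\tilde C+c(H)$.*

**Proof.** No used link leaves $H$. A used link within $H$ is used by $\bar x$, so $\bar\pi$ does not decrease along it. Hence $\pi^H$ supports $x$.

The links with $x_a\le\tilde x_a$ contribute at most $\tilde C$ to $C(x)$. Any other link $a=(i,j)$ has $j\in H$ and $0<x_a\le\bar x_a$. By (2),

$$t_a(x_a)\le\bar t_a=\bar\pi_j-\bar\pi_i\le\pi^H_j-\pi^H_i .$$

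All terms of (1) are nonnegative for $\pi^H$. So these links contribute at most $c(H)$. □

The next lemma is the key step. Its proof uses the standard operation of pushing flow around a cycle (Ahuja et al., 1993).

**Lemma 4.** *Suppose that $H\ne N\setminus\{o\}$ and that an $H$-compatible flow exists. Then there are a node $u\in O\setminus\{o\}$ and a flow that is both $H$-compatible and $(H\cup\{u\})$-compatible.*

**Proof.** Let $x$ be $H$-compatible. Call $u\in O\setminus\{o\}$ *free* if every used link $a$ leaving $u$ enters $H$ and has $x_a\le\bar x_a$. If $u$ is free, then (a)–(d) also hold for $H\cup\{u\}$, and we are done.

Suppose no node is free. Starting at $o$, we walk by the following rules.

- From a node of $O$, move *forward*, either along a used link within $O$ or along a link into $H$ with $x_a>\bar x_a$.
- From a node of $H$, move *backward* along an entering link with $x_a<\bar x_a$.

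We check that the walk can always continue. At a node of $O\setminus\{o\}$, a move exists because the node is not free. Such a node has positive outflow, and hence positive inflow. Tracing used links backward from it stays in $O$, by (a), and ends at $o$, by acyclicity. So a move also exists at $o$.

At a node $v\in H$, conservation gives

$$\sum_{a\text{ entering }v}(\bar x_a-x_a)=\sum_{a\text{ leaving }v}(\bar x_a-x_a).$$

Every term on the right is nonnegative, by (a) and (b). If the walk arrived forward, some term on the left is negative. If it arrived backward, some term on the right is positive. In either case some term on the left is positive, so a move exists.

The first repeated node closes a cycle. No link qualifies for both directions, so the links of this cycle are distinct. Decrease the flow on its forward links and increase it on its backward links, all by the same amount. Stop when a link within $O$ reaches zero or a link with its head in $H$ reaches $\bar x_a$.

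This operation preserves conservation. Flows within $O$ only decrease, and flows on links with head in $H$ only move toward $\bar x$. So the new flow is $H$-compatible. Moreover, the number of used links within $O$, plus the number of links with head in $H$ and $x_a\ne\bar x_a$, has decreased. After at most $|A|$ repetitions, some node must therefore be free. □

### 4.2 The efficiency bound

**Theorem 1.** *On a single-origin network with $k$ destinations, and for $0\le B\le\tilde C$, there is a $B$-admissible TSS with*

$$C(x)\le B+\sum_{w\in W}\min\{c_w,\ \tilde C-B\}\le B+k(\tilde C-B).\tag{4}$$

*In particular, $C_0\le k\tilde C$. Given $\bar x$, $\tilde x$ and the travel time functions, the scheme can be found with $O(|A|^2)$ arithmetic operations and function evaluations.*

**Proof.** The flow $\tilde x$ is $\emptyset$-compatible. Repeated use of Lemma 4 gives sets

$$\emptyset=H_0\subset H_1\subset\dots\subset H_n=N\setminus\{o\},$$

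each one node larger than the last. It also gives flows $x^0,\dots,x^{n-1}$ such that $x^l$ is compatible with both $H_l$ and $H_{l+1}$.

We apply Lemma 3 twice to $x^l$. The smaller set bounds its cost: $C(x^l)\le\tilde C+c(H_l)$. The larger set provides its prices: $\pi^{H_{l+1}}$ supports $x^l$. By Lemma 1, $x^l$ is the flow of a Pareto-improving TSS with nonnegative link costs and deficit at most

$$\tilde C+c(H_l)-c(H_{l+1}).\tag{5}$$

Put $\tau=\tilde C-B$. If $c_w<\tau$ for every $w$, then charging nothing satisfies (4).

Otherwise, let $w$ be the first destination added for which $c_w\ge\tau$, say $H_{l+1}=H_l\cup\{w\}$. The deficit (5) is $\tilde C-c_w\le B$. Every destination $v\in H_l$ has $c_v<\tau$, so

$$C(x^l)\le B+\tau+c(H_l)\le B+\sum_{v\in W}\min\{c_v,\tau\}.$$

It remains to count operations. Over the whole process, a link stops a cycle operation at most twice: once by reaching zero within $O$, and once by reaching $\bar x_a$ after its head has joined $H$. So there are at most $2|A|$ cycle operations and at most $|A|$ node additions. Each takes $O(|A|)$ steps. □

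No convexity or differentiability was used. For $k=1$ and $B=0$, we recover the single-OD result of Xiao and Zhang (2014, Lemma 2).

### 4.3 The bound is exact

**Theorem 2.** *For every $k$, every $b\in[0,1]$ and every $\varepsilon>0$, there is an acyclic single-origin network with $k$ destinations and convex polynomial travel times such that, for $B=b\tilde C$,*

$$C_B\ge\big(b+(1-b)k-\varepsilon\big)\tilde C>0 .$$

**Proof.** We may assume that $k\ge2$, $b<1$ and $\varepsilon<1$. Fix $\eta\in(0,1-b)$ and $M>2k/\eta$. Put

$$c_1=1,\qquad c_i=1-b-\eta\ \ (i\ge2),\qquad L_i=M^{-i},\qquad d_i=c_i/L_i .$$

The destinations are $z_1,\dots,z_k$, with demands $d_1,\dots,d_k$. The link $e_1=(o,z_1)$ has constant time $L_1$. For $i\ge2$, the link $e_i=(o,z_i)$ has time $L_i(x/d_i)^p$. The links $(z_i,z_{i+1})$ have time zero. In the NTE, everyone travels directly and $\bar\pi_{z_i}=L_i$.

Diverting a fraction $\delta$ of each demand $d_i$, $i\ge2$, through $z_1$ gives

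$$\tilde C\le1+\delta L_1\sum_i d_i+k(1-\delta)^{p+1}.$$

Choose $\delta$ small and then $p$ large, so that $\tilde C\le1+\eta/2$.

We first show that if $(z_j,z_{j+1})$ is unused, or if $j=k$, then

$$C(x)\ge1+\sum_{i>j}c_i.\tag{6}$$

The link $e_1$ contributes at least 1. Let $y_i$ be the flow on $e_i$ and $s_i\ge0$ the flow on $(z_i,z_{i+1})$, so that $s_j=s_k=0$. By convexity, each $e_i$ with $i>j$ contributes at least $c_i+(p+1)L_i(y_i-d_i)$. Since $y_i-d_i=s_i-s_{i-1}$,

$$\sum_{i>j}L_i(y_i-d_i)=\sum_{j<i<k}(L_i-L_{i+1})s_i\ge0 .$$

This proves (6).

Now take a $B$-admissible TSS, and suppose it uses $(z_1,z_2)$. Let $j\ge2$ be the largest index such that $(z_1,z_2),\dots,(z_{j-1},z_j)$ are all used. For $i<j$ we have $\pi_{z_i}\le\pi_{z_{i+1}}\le L_{i+1}$, so $d_i\pi_{z_i}\le1/M$. Therefore

$$V(\pi)\le k/M+\sum_{i\ge j}c_i .$$

By (6), the deficit is at least $1-c_j-k/M>b+\eta/2\ge b\tilde C$, a contradiction.

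So $(z_1,z_2)$ is unused, and (6) with $j=1$ gives

$$\frac{C_B}{\tilde C}\ge\frac{1+(k-1)(1-b-\eta)}{1+\eta/2}.$$

The right side tends to $b+(1-b)k$ as $\eta\to0$. □

In particular, even with two destinations, no subsidy share $b<1$ guarantees the system optimum.

### 4.4 A numerical example

We run the procedure on the network of Table 1. The node $w$ is free and joins $H$ first. The node $z$ is not yet free, because link 4 carries more than its NTE flow.

The walk can go forward along links 2 and 4 and backward along link 3. Shifting $1/4$ around this cycle gives the flow $(1/2,1/2,1,0)$, with total time $4.25$. Now $z$ is free, and the potential $(\pi_z,\pi_w)=(3,2)$ supports the flow with $V=5$. The flow therefore passes the budget test (3), which in practice one would apply to every $x^l$.

Scaling the potential by $0.85$ gives the revenue-neutral charges $(1.05,-0.45,-0.30,0)$. Every traveler's cost falls by 15%. This is the cheapest flow that avoids link 4, so $C_0=4.25$.

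## 5. The case of polynomial travel times

In this section every $t_a$ is a polynomial of degree at most $p$ with nonnegative coefficients, where $p\ge1$. Put

$$q=\max_{0\le s\le1}s(1-s^p)=\frac{p}{(p+1)^{1+1/p}},\qquad \alpha=\alpha_p=\frac1{1-q}.$$

The number $\alpha$ is the price of anarchy of this class (Roughgarden and Tardos, 2002; Roughgarden, 2003). It equals $4/3$ for $p=1$ and about $2.15$ for $p=4$. We use the inequality

$$y\,[t_a(x)-t_a(y)]\le q\,x\,t_a(x)\qquad(x,y\ge0)\tag{7}$$

of Correa et al. (2004), which can be checked one monomial at a time.

### 5.1 The efficiency bound

A subsidy $\tilde C$ pays for the SO flow, and no subsidy is needed for the NTE. One cannot obtain the intermediate cases by mixing these two flows, because a small amount of flow on a link restricts the potentials as much as a large amount. We instead construct an auxiliary equilibrium with partial marginal-cost tolls. As in Cole et al. (2003), the tolls come from Brouwer's theorem.

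Assume for now that every $t_a$ is strictly increasing. For $\lambda\in[0,1]^A$, consider the link costs

$$\psi_a(y)=t_a(y)+\lambda_a\,y\,t_a'(y).$$

Their equilibrium $x$ is the unique minimizer of a strictly convex Beckmann function. It is acyclic, and both $x$ and the shortest distances $\sigma$ depend continuously on $\lambda$. Let $\Gamma$ be an upper bound on $\sigma_i$ for all $i$ and $\lambda$. For $\gamma\in[0,\Gamma]$, define

$$\Delta_i=\sigma_i-\bar\pi_i,\qquad \pi_i=\min\{\bar\pi_i,\ (\sigma_i-\gamma)^+\}.$$

**Lemma 5.** *For every $S\ge0$, there is a pair $(\lambda,\gamma)$ with the following properties, where $a=(i,j)$ is any link.*

i) *If $\lambda_a<1$, then $\Delta_j\ge\gamma$ and $x_a\le\bar x_a$.*

ii) *If $\Delta_j>\gamma$, then $x_a\le\bar x_a$.*

iii) *$V(\pi)\le S$, with equality unless $\gamma=0$.*

**Proof.** Consider the map

$$\lambda_a\mapsto\lambda_a-\min\{\Delta_j-\gamma,\ \bar x_a-x_a\},\qquad\gamma\mapsto\gamma+V(\pi)-S,$$

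followed by projection onto $[0,1]^A\times[0,\Gamma]$. It is continuous, so it has a fixed point.

At the fixed point, a negative minimum forces $\lambda_a=1$, which is i). A positive minimum forces $\lambda_a=0$, so

$$\Delta_j>\gamma\ \text{ and }\ x_a<\bar x_a\quad\Longrightarrow\quad\lambda_a=0.\tag{8}$$

If $V(\pi)>S$, then $\gamma=\Gamma$, so $\pi=0$, a contradiction. If $V(\pi)<S$, then $\gamma=0$. This proves iii).

For ii), let $\Delta_j>\gamma$ and put $U=\{l:\Delta_l\ge\Delta_j\}$. Then $o\notin U$. A used link $e=(u,v)$ with $\Delta_u\ge\Delta_v$ satisfies

$$t_e(x_e)\le\sigma_v-\sigma_u\le\bar\pi_v-\bar\pi_u\le\bar t_e ,$$

and so $x_e\le\bar x_e$. Hence $x\le\bar x$ on all links leaving $U$, and on all links from $U$ to $j$.

Next let $e=(u,v)$ enter $U$, and suppose that $x_e<\bar x_e$. By (8), $\lambda_e=0$. By (2),

$$\sigma_v-\sigma_u\le t_e(x_e)\le\bar t_e=\bar\pi_v-\bar\pi_u .$$

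This says $\Delta_v\le\Delta_u$, which is false. So $x\ge\bar x$ on all links entering $U$.

The flows $x$ and $\bar x$ have the same net inflow to $U$. They must therefore agree on every link entering $U$. Thus $x\le\bar x$ on every link entering $j$. □

**Theorem 3.** *On a single-origin network with polynomial travel times of degree at most $p$ and nonnegative coefficients, and for $0\le B\le\tilde C$,*

$$C_B\le B+\min\{k,\alpha_p\}\,(\tilde C-B).$$

**Proof.** Theorem 1 gives the factor $k$. For the factor $\alpha$, Lemma 2 allows us to assume strictly increasing travel times. Apply Lemma 5 with $S=\alpha(\tilde C-B)$. By definition, $\pi\le\bar\pi$. Consider a used link $a=(i,j)$.

*Case 1: $\Delta_j\ge\gamma$ and $x_a\le\bar x_a$.* Then $\pi_j=\bar\pi_j$ and $\bar x_a>0$, so

$$\pi_j-\pi_i\ge\bar\pi_j-\bar\pi_i=\bar t_a\ge t_a(x_a).$$

*Case 2: all other used links.* By Lemma 5 ii), $\Delta_j\le\gamma$. Hence

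$$\pi_j=(\sigma_j-\gamma)^+\ge(\sigma_i-\gamma)^+\ge\pi_i .$$

If $\gamma=0$, we have moreover $\pi_j-\pi_i\ge\sigma_j-\sigma_i\ge t_a(x_a)$.

So $\pi$ supports $x$. By Lemma 5 i), every used link with $\lambda_a<1$ falls under Case 1. Then (1) gives

$$\sum_{a:\lambda_a<1}x_at_a(x_a)\le V(\pi).\tag{9}$$

The cost $\psi_a$ is a weighted average of $t_a$ and the derivative of the convex function $y\,t_a(y)$, with weights $1-\lambda_a$ and $\lambda_a$. Convexity and (7) give

$$x_at_a(x_a)-\tilde x_at_a(\tilde x_a)-\psi_a(x_a)(x_a-\tilde x_a)\le(1-\lambda_a)\,\tilde x_a[t_a(x_a)-t_a(\tilde x_a)]\le(1-\lambda_a)\,q\,x_at_a(x_a).$$

Since $x$ is an equilibrium for $\psi$, we have $\sum_a\psi_a(x_a)(x_a-\tilde x_a)\le0$. Summing over links and using (9),

$$C(x)\le\tilde C+qV(\pi)\le\tilde C+qS=B+\alpha(\tilde C-B).$$

It remains to check the deficit. If $V(\pi)=S$, then $C(x)-V(\pi)\le\tilde C-(1-q)S=B$. Otherwise $\gamma=0$. Both cases then give $\pi_j-\pi_i\ge t_a(x_a)$ on used links, so $C(x)\le V(\pi)$. Lemma 1 completes the proof. □

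### 5.2 The bound is exact for many destinations

The network of Theorem 2 needs a high degree. For a fixed degree we use a different chain, built from copies of Pigou's two-route example. Relieving one copy removes almost all the receipts from the previous one.

Fix $m\ge2$ and positive numbers $c_1,\dots,c_m$. For a large integer $M$, put $L_i=M^i$ and $K=M^{2m+1}$. There are $2m-1$ destinations: nodes $z_1,\dots,z_m$ with demands $d_i=c_i/L_i$, and nodes $w_1,\dots,w_{m-1}$ with demand $1/K$ each.

*Table 2. Links of the chain*

| Link | Ends | Travel time |
|---|---|---|
| $e_1$ | $(o,z_1)$ | $L_1$ |
| $e_i$, $2\le i\le m$ | $(o,z_i)$ | $L_i(x/d_i)^p$ |
| $f_i$, $i<m$ | $(o,w_i)$ | $Kx$ |
| $g_i$, $i<m$ | $(z_i,w_i)$ | $0$ |
| $h_i$, $i<m$ | $(w_i,z_{i+1})$ | $L_{i+1}$ |

The NTE uses only the links $e_i$ and $f_i$, with $\bar\pi_{z_i}=L_i$ and $\bar\pi_{w_i}=1$. Put

$$T=\sum_{i=1}^m c_i,\qquad T^\circ=c_1+(1-q)\sum_{i=2}^m c_i .$$

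Below, $o(1)$ refers to $M\to\infty$ with $m$, $p$ and the $c_i$ fixed. It is uniform over all flows and schemes.

**Lemma 6.** *In this network, $\tilde C=T^\circ+o(1)$. For a Pareto-improving TSS with nonnegative link costs, let $I=\{i:g_i\text{ is used}\}$. Then*

$$C(x)\ge T-q\sum_{i\in I}c_{i+1}-o(1),\tag{10}$$

$$C(x)-V(\pi)\ge\sum_{i\in I}(c_i-q\,c_{i+1})-o(1).\tag{11}$$

**Proof.** We prove (10) for an arbitrary flow. The link $e_1$ costs at least $c_1$. Fix $i<m$, and let $y$ and $r$ be the flows on $e_{i+1}$ and $h_i$. Then $y+r\ge d_{i+1}$. Together these two links cost at least

$$c_{i+1}\min_{0\le s\le1}(s^{p+1}+1-s)=(1-q)c_{i+1}.$$

If $i\notin I$, then $f_i$ carries at least $r$. By convexity, $e_{i+1}$ and $f_i$ then cost at least

$$c_{i+1}-(p+1)L_{i+1}r+Kr^2\ge c_{i+1}-\frac{(p+1)^2}{4M}.$$

Summing over $i$ gives (10). In particular, $\tilde C\ge T^\circ-o(1)$.

For the matching upper bound, let $s=(p+1)^{-1/p}$. Define a flow $x^\circ$ by moving $(1-s)d_{i+1}$ of the demand of $z_{i+1}$ onto the path $e_i,g_i,h_i$, for each $i<m$. Since $d_{i+1}/d_i\to0$, the extra load on $e_i$ costs $o(1)$. Hence $C(x^\circ)=T^\circ+o(1)$.

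Finally, if $i\in I$, then $\pi_{z_i}\le\pi_{w_i}\le1$, so $d_i\pi_{z_i}=o(1)$. The nodes $w_i$ also contribute $o(1)$ to $V(\pi)$. Therefore $V(\pi)\le T-\sum_{i\in I}c_i+o(1)$. With (10), this gives (11). □

**Theorem 4.** *Consider single-origin networks with polynomial travel times of degree at most $p$ and nonnegative coefficients.*

i) *For each $b\in[0,1]$, the supremum of $C_{b\tilde C}/\tilde C$ over all these networks is $b+(1-b)\alpha_p$.*

ii) *Over those with $k$ destinations, the supremum of $C_0/\tilde C$ lies between $\alpha_p(1-q^{\lceil k/2\rceil})$ and $\min\{k,\alpha_p\}$.*

**Proof.** The upper bounds are Theorem 3.

For i), take all $c_i=1$. By (11), an admissible scheme has $(1-q)|I|\le b\tilde C+o(1)$. Since $q/(1-q)=\alpha-1$, (10) gives

$$\frac{C_{b\tilde C}}{\tilde C}\ge\frac{m}{1+(m-1)/\alpha}-(\alpha-1)b-o(1).$$

Let $M\to\infty$ and then $m\to\infty$. The limit is $\alpha-(\alpha-1)b=b+(1-b)\alpha$.

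For ii), the lower bound is 1 when $k\le2$. Otherwise let $m=\lceil k/2\rceil$. If $k$ is even, add one destination on a private link of zero time.

Take $c_i=\beta^{m-i}$ with $\beta>q$. Every $c_i-qc_{i+1}$ is then positive. For large $M$, (11) forces $I=\emptyset$ in any self-financing scheme, and so $C_0\ge T-o(1)$. As $\beta\downarrow q$, we have $T\to\alpha(1-q^m)$ and $T^\circ\to1$. □

For affine travel times, the lower bound in ii) is $5/4$ with three destinations and $21/16$ with five. The two bounds in ii) always differ by a factor of at most $2e/(e-1)<3.2$, because

$$\alpha(1-q^m)\ge\alpha(1-e^{-m/\alpha})\ge(1-1/e)\min\{m,\alpha\}.$$

By Lemma 2, the lower bounds of Theorems 2 and 4 also hold with strictly increasing travel times.

### 5.3 Computing the best scheme

With two destinations, the best self-financing scheme is easy to find. If their NTE costs are equal, $\tilde x$ is admissible, so suppose that $\bar\pi_z>\bar\pi_w$.

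Every flow is supported by the potential that equals $\bar\pi_w$ at all nodes other than $o$. If used links lead from $z$ to $w$, no larger $V$ is possible, so such a flow is admissible only if $\tilde x$ is. An acyclic flow without such a path has no outflow from $z$, and then $\pi_z$ can be raised to $\bar\pi_z$. So the best scheme uses either $\tilde x$ or the cheapest flow with no outflow from $z$. Both are solutions of convex programs.

Three destinations are already hard. We use the theorem of Fortune et al. (1980) that the following problem is NP-complete: given a digraph $D$ and distinct nodes $u,u',v,v'$, decide whether there are node-disjoint paths from $u$ to $u'$ and from $v$ to $v'$. Roughgarden (2006) used the same problem to prove hardness of network design for selfish users.

**Theorem 5.** *Fix $p\ge1$ and $k\ge3$. On single-origin networks with $k$ destinations and polynomial travel times of degree at most $p$ with nonnegative coefficients, it is NP-hard to approximate $C_0$ within any constant factor smaller than $\alpha_p(1-q^{\lceil k/2\rceil})$.*

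**Proof.** We may assume that each of the two required paths exists in $D$ separately. Take the network of Theorem 4 ii) with $\beta$ rational.

For each $i<m$, replace $w_i$ by a copy of $D$ whose links have zero time. In this copy, $g_i$ ends at $u$, $h_i$ starts at $u'$, $f_i$ ends at $v$, and the destination $w_i$ is $v'$. Delete any nodes that cannot be reached from $o$. The NTE costs of the destinations do not change.

Suppose the disjoint paths exist, and route $x^\circ$ along them. Give the potential $L_i$ to $z_i$ and to the $u$–$u'$ path of copy $i$. Give the potential 1 to each $v$–$v'$ path, and zero to all other nodes. This potential supports $x^\circ$ and has $V=T+o(1)$. Since $T>T^\circ$, Lemma 1 gives $C_0\le T^\circ+o(1)$.

Suppose the disjoint paths do not exist, and let $g_i$ be used. We claim that used links lead from $z_i$ to $w_i$. Decompose the flow into paths and cycles, noting that every cycle lies inside one copy of $D$.

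A path through $g_i$ either ends at $w_i$ or contains a $u$–$u'$ path. A path ending at $w_i$ either passes through $g_i$ or contains a $v$–$v'$ path. So either the claim is immediate, or there are used $u$–$u'$ and $v$–$v'$ paths. These must meet, which again proves the claim.

Hence $\pi_{z_i}\le\pi_{w_i}\le1$ for all $i\in I$. Also, $f_i$ still carries at least as much as $h_i$ when $i\notin I$. The proofs of (10) and (11) therefore apply unchanged, and $C_0\ge T-o(1)$.

The error terms do not depend on $D$. So $\beta$ and $M$ can be fixed constants for which the ratio between the two cases is as close to $\alpha(1-q^m)$ as desired. The reduction takes polynomial time. □

As $p\to\infty$, the threshold in Theorem 5 tends to $\lceil k/2\rceil$. So for unrestricted degrees, the guarantee $k$ of Theorem 1 is within a factor of 2 of the best possible in polynomial time, unless P = NP.

## 6. Conclusions

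This paper has measured the efficiency cost of forbidding negative link costs in a Pareto-improving TSS on a single-origin network. There are two main findings.

First, for general nondecreasing travel times, the worst-case ratio of the best self-financing scheme to the system optimum equals the number of destinations. For polynomial travel times of bounded degree and unrestricted $k$, it equals the price of anarchy. The first-best theorem of Xiao and Zhang (2014) thus depends on negative link costs in an essential way.

Second, in both settings an external subsidy reduces the worst-case ratio linearly. The ratio reaches 1 when the subsidy equals the whole optimal travel time.

Three questions remain open here.

1. *Fixed degree and fixed number of destinations.* Theorem 4 ii) determines the worst-case ratio only up to a constant factor.
2. *Algorithms.* The factor $\alpha_p$ in Theorem 3 comes from a fixed point, and we have no polynomial-time construction for $0<B<\tilde C$.
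3. *More general demand.* Our proofs treat all traffic as one flow with one potential. They do not cover several origins together with several destinations, elastic demand, or differing values of time.
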